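# LOWER BOUNDS FOR EMPIRICAL EDGEWORTH EXPANSIONS AT LARGE SAMPLING FRACTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A symmetric statistic is computed from a simple random sample that leaves out $m\le N/3$ of $N$ units. Under moment conditions, a bound on third differences, and Cramér's condition, we find the exact order of the minimax risk of estimating its standardized distribution function with two additional observations. With third moments and $\delta_3=O(1/m)$, this order is $1/m+\sqrt m/N$, although for $N\ge m^{3/2}$ every one-term Edgeworth expansion can err by order $m^{-1/2}$. We also show that Bloznelis's condition $\delta_2=o(n^{-1/3})$ is sharp for his jackknife expansion, and that another estimator does not need it.

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be a uniformly random ordering of a population $\mathcal X$, and let $T=\varphi(X_1,\dots,X_n)$, where $\varphi$ is a real function of $n$-subsets. Write
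$$m=N-n,\qquad p=n/N,\qquad q=m/N,\qquad \tau^2=Npq .$$
Let $g_1,g_2$ be the first two kernels of Hoeffding's decomposition of $T$ (see [4]), and put
$$\sigma_1^2=\mathbf E g_1^2(X_1)>0,\qquad \xi=g_1/\sigma_1,\qquad \zeta=\sigma_1\tau,$$
$$\alpha=\mathbf E\xi^3(X_1),\qquad \kappa=\tau^2\sigma_1^{-1}\mathbf E g_2(X_1,X_2)\xi(X_1)\xi(X_2).$$
The function $F(x)=\mathbf P\{T-\mathbf ET\le x\sigma_T\}$, where $\sigma_T^2=\mathbf{Var}\,T$, has the one-term expansion
$$G=\Phi-\frac{(q-p)\alpha+3\kappa}{6\tau}\Phi'''.$$
Smoothness is measured by $\delta_j=\min\{n,m\}^{2j-2}\,\mathbf E(D_1\cdots D_jT)^2$, where $D_i$ is the difference caused by exchanging the $i$-th sampled unit with the $i$-th unsampled one.

Bloznelis [3] estimates $G$ by the jackknife. Let $T_{(k)}$ be the value of $\varphi$ on $X_1,\dots,X_{n+1}$ with $X_k$ deleted, and let $V_k=\overline T-T_{(k)}$, where $\overline T$ is the mean of these values. Let $T_{(i,j)}$ be the value on $X_1,\dots,X_{n+2}$ with $X_i,X_j$ deleted. Denote the row means of this array by $\overline T_{(i)}$ and its overall mean by $\tilde T$. Put $\tilde V_i=\tilde T-\overline T_{(i)}$ and $W_{ij}=T_{(i,j)}-\tilde T+\tilde V_i+\tilde V_j$. The empirical expansion $\hat G$ is $G$ with $\alpha,\kappa$ replaced by
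$$\hat\alpha=\frac{\sqrt n\sum V_k^3}{(\sum V_k^2)^{3/2}},\qquad \hat\kappa=\frac{2q\sqrt n\sum_{i<j}W_{ij}\tilde V_i\tilde V_j}{(\sum V_k^2)^{3/2}} .$$
Theorem 2.2 of [3] gives $\sup|\hat G-F|=o_P(\tau^{-1})$. It assumes $\sigma_T\asymp1$, bounded normalized moments of $g_1,g_2$ of orders $s>3$, $t>2$, a nonlattice condition, and
$$\delta_2=o(n^{-1/3}),\qquad \delta_3=o(\tau^{-1}).\tag{1.1}$$

The first condition in (1.1) is not needed for $G$. It follows from the other assumptions unless $p$ approaches $1$. We ask whether it reflects a real obstacle when the sample is nearly a census, and what accuracy is possible there.

It is an obstacle for $\hat G$, but not for the following estimator, which uses only the values $T_{(i,j)}$. Let $\langle\cdot\rangle$ be the average over observed units, or over pairs of distinct observed units. Put
$$\tilde a_i=-\frac{n+1}{n}\tilde V_i,\qquad \tilde b_{ij}=T_{(i,j)}-\tilde T-\tilde a_i-\tilde a_j,$$
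$$\tilde\zeta^2=\tau^2\langle\tilde a_i^2\rangle,\qquad \tilde\kappa=\tau^5\tilde\zeta^{-3}\langle\tilde b_{ij}\tilde a_i\tilde a_j\rangle,$$
$$\psi_x(v)=\Phi(x-v)-\Phi(x)+v\Phi'(x)-v^2\Phi''(x)/2,$$
and define
$$\tilde H(x)=\Phi(x)+\tau^2(p-q)\langle\psi_x(\tilde a_i/\tilde\zeta)\rangle-\frac{\tilde\kappa}{2\tau}\Phi'''(x),\tag{1.2}$$
with $\tilde H=\Phi$ if $\tilde\zeta=0$. For $p\ge2/3$, we prove a lower bound for all estimators over the classes of Section 2, and we show that $\tilde H$ attains it.

The function $\psi_x$ comes from Hall's leading term in the central limit theorem [8]. Wang and Weber [14] extended that approach to $U$-statistics of independent observations. For such observations, empirical expansions were studied by Putter and van Zwet [12] and by Beran [2], who also proved a local asymptotic minimax property. Jing, Liu, Wang and Zhou [10] recently obtained optimal Berry–Esseen type bounds for an adjusted normal approximation with known coefficients. For sampling without replacement, Bloznelis and Götze [5] proved $F-G=O(\tau^{-2})$ under fourth moment, smoothness and Cramér conditions. We know of no earlier lower bound for estimating $F$ as $p\to1$.

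Section 2 states the results and Section 3 proves them. One approximation lemma is deferred to Section 4.

## 2. RESULTS

Throughout, $N\ge3m$ and $m\ge4$, so that $\tau^2\asymp m$. Fix $s\ge3$, $t>2$ and $K\ge1$. For $0\le\delta\le1$, let $\mathcal K(\delta)$ be the class of pairs $(\mathcal X,\varphi)$, with the given $N$ and $n$, such that
$$\|\xi(X_1)\|_s\le K,\qquad \tau^2\|g_2(X_1,X_2)\|_t\le K\sigma_1,\qquad \delta_3\le\delta\zeta^2,\tag{2.1}$$
$$|\mathbf E e^{iu\xi(X_1)}|\le1-K^{-1}\min\{u^2,1\},\qquad |u|\le\tau.\tag{2.2}$$
Put $\Lambda=\min\{\sqrt m,N^{1/s}\}$ and $\rho=\rho_1+\rho_2+\rho_3+\rho_4$, where
$$\rho_1=\sqrt{\delta/m},\qquad \rho_2=m^{-1}\Lambda^{(2-s+s/t)_+},\qquad \rho_3=q\,m^{3/s-3/2},\qquad \rho_4=q\,m^{1/s+1/t-3/2}.$$
The positive constants $c,C,m_0$ depend only on $s,t,K$. By $K_0$ we denote a sufficiently large absolute constant.

### 2.1. The minimax rate

**Theorem 2.1.** *Let $K\ge K_0$ and $m\ge m_0$. Every estimator $F^*$, possibly randomized, that is based on at most $n+m/2$ observations satisfies*
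$$\sup_{\mathcal K(\delta)}\mathbf E\min\{1,|F^*(0)-F(0)|\}\ge c\rho .$$
*This remains true if $\varphi$ is a known polynomial of degree at most three in three sample totals.*

**Theorem 2.2.** *The estimator (1.2), based on $n+2$ observations, satisfies*
$$\sup_{\mathcal K(\delta)}\mathbf E\min\{1,\sup_x|\tilde H(x)-F(x)|\}\le C\rho .$$

The estimator does not depend on $s,t,K,\delta$. The terms $\rho_3,\rho_4$ come from unsampled outliers and carry the factor $q$. The terms $\rho_1,\rho_2$ do not. They arise because the data do not show where the sample lies relative to the centre of its distribution.

Suppose that $\delta=O(1/m)$. At a fixed sampling fraction, the rate $1/m$ requires $s\ge6$. For $N\ge m^{3/2}$, it is attainable exactly when $2/s+1/t\le1$. For $s=t=3$, we have $\rho\asymp1/m+\sqrt m/N$.

For $s>3$ and $m\to\infty$, the accuracy $o(\tau^{-1})$ is attainable on $\mathcal K(\delta)$ if and only if $\delta\to0$. Thus, under (2.2), the second condition in (1.1) can be weakened to $\delta_3=o(1)$ by using $\tilde H$, and no estimator allows more.

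**Remark 2.1.** The Edgeworth form itself can be suboptimal. Let $3\le s<4$, $K\ge K_0$, $m\to\infty$ and $q\to0$. There are linear statistics in $\mathcal K(0)$ with
$$\inf_{\lambda\in\mathbb R}\sup_x|F(x)-\Phi(x)-\lambda\Phi'''(x)|\ge c\,m^{-1}\Lambda^{4-s}.$$
For $s=t=3$ and $N\ge m^{3/2}$, this bound is $cm^{-1/2}$, whereas $\tilde H$ has risk $O(1/m)$.

### 2.2. The range of validity of the jackknife expansion

**Theorem 2.3.** *Let $s>3$ and $K\ge K_0$. Consider a sequence of triples $(N,n,\delta)$ with $m\to\infty$ and $\delta\to0$. The relation*
$$\sup_x|\hat G(x)-F(x)|=o_P(\tau^{-1})\tag{2.3}$$
*holds for every sequence of pairs from $\mathcal K(\delta)$ if and only if*
$$\delta N^{1/3}+N^{2/t-2/3}=o(m).\tag{2.4}$$
*If (2.4) fails, then (2.3) fails along a subsequence for pairs with $\delta_2\le C\zeta^2n^{-1/3}$.*

Take $m=\lfloor N^{1/6}\rfloor$ and $\delta=1/m$, and rescale so that $\zeta=1$. The resulting counterexample meets all assumptions of Theorem 2.2 of [3], except that $o(n^{-1/3})$ is replaced by $O(n^{-1/3})$. Hence the first condition in (1.1) is sharp, however large $s$ and $t$ are.

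**Remark 2.2.** For $p\ge2/3$, the assumptions of Theorem 2.2 of [3], with the condition on $\delta_2$ omitted, imply $\sup|\tilde H-F|=o_P(\tau^{-1})$. Condition (2.2) is not needed here.

## 3. PROOFS

We may assume that $m$ is large. Except in the examples, we normalize $\zeta=1$. Expectations and norms of kernels refer to distinct, uniformly chosen units.

### 3.1. Hoeffding's decomposition and moment bounds

We work with the unsampled set. Let $Y_1,\dots,Y_N$ be a random ordering of $\mathcal X$, and put $M=\{Y_1,\dots,Y_m\}$ and $Y_i'=Y_{m+i}$. Let $D_i$ refer to the exchange of $Y_i$ and $Y_i'$. Write
$$f(M)=\varphi(\mathcal X\setminus M)-\mathbf ET=L+Q+R,\qquad U=Q+R,$$
$$L=\sum_{y\in M}a(y),\qquad Q=\sum_{\{y,y'\}\subset M}b(y,y'),$$
where $a=-g_1$ and $b=g_2$. Then $\sum_ya(y)=0$ and $\sum_{y'\ne y}b(y,y')=0$. By (2.1), $\|a\|_s\le Cm^{-1/2}$ and $\|b\|_t\le Cm^{-3/2}$.

The orthogonal components $f_j$ of $f$ satisfy
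$$\mathbf Ef_j^2=\frac{\binom nj\binom mj}{\binom{N-j}j}\mathbf Eg_j^2,\qquad \mathbf E(D_1\cdots D_if)^2=\sum_{j=i}^m\frac{2^i[j]_i[N-j+1]_i}{[n]_i[m]_i}\mathbf Ef_j^2,\tag{3.1}$$
where $[x]_i$ is the falling factorial; see [4], or (3.8)–(3.11) of [3]. For $j>i$, passing from $i$ to $i+1$ multiplies the coefficient by at least $2/m$. Hence
$$\|D_1\cdots D_iR\|_2\le\sqrt\delta\,m^{-(i+1)/2},\qquad 0\le i\le3.\tag{3.2}$$
In particular, $\|U\|_2\le Cm^{-1/2}$ and $\sigma_T=1+O(1/m)$.

For every statistic,
$$a(Y_1)=\frac{N-1}N\mathbf E(D_1f|Y_1),\qquad b(Y_1,Y_2)=\frac{N-3}{N-1}\mathbf E(D_1D_2f|Y_1,Y_2).\tag{3.3}$$
Indeed, given the first $j$ pairs $(y_i,y_i')$, the mean of $D_1\cdots D_jf$ is proportional to the inner product of $f$ with $\prod_{i\le j}(\mathbb I_{y_i\in M}-\mathbb I_{y_i'\in M})$. So components of order above $j$ contribute nothing. Those of lower order are annihilated, and the contribution of $f_j$ follows from the zero sums above.

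Let $M_0$ be a random set of a given size at most $m$, let $y$ be uniform outside it, and put $B(y)=\sum_{y'\in M_0}b(y,y')$. Given $y$, this is a centred sample sum. Its $t$-th absolute moment is at most the one for sampling with replacement ([9], Theorem 4). The Marcinkiewicz–Zygmund inequality therefore gives
$$\|B\|_t\le C/m,\qquad \|D_1Q\|_t\le C/m.\tag{3.4}$$

Suppose that $Z$ depends on $k$ entries of the ordering, and let $Z^\pi$ be its value after a transposition $\pi$. Reveal these entries one at a time. Each martingale difference $d_i$ is an average of conditional expectations of variables $Z-Z^\pi$. The inequality $\mathbf E|\sum d_i|^r\le2\sum\mathbf E|d_i|^r$ of [13] yields
$$\|Z-\mathbf EZ\|_r\le2k^{1/r}\max_\pi\|Z-Z^\pi\|_r,\qquad1\le r\le2.\tag{3.5}$$
Consequently, when $n+1$ or $n+2$ units are observed, every kernel $h$ of one or two variables satisfies
$$\|\langle h\rangle-\mathbf Eh\|_r\le Cm^{1/r}N^{-1}\|h\|_r,\qquad1\le r\le2.\tag{3.6}$$
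Write $|h|_r=\langle|h|^r\rangle^{1/r}$. Since $p\ge2/3$, we have $|h|_r\le C\|h\|_r$ for every sample and every nonrandom kernel.

### 3.2. Proofs of the theorems

Introduce
$$H(x)=\Phi(x)+pq(p-q)\sum_y\psi_x(a(y)/\zeta)-\frac\kappa{2\tau}\Phi'''(x),$$
$$\rho_0=q^2\sum_y\min\{|a(y)/\zeta|^3,|a(y)/\zeta|^4\}.$$
Since $1-s/2\le3/s-3/2$ for $s\ge3$,
$$\rho_0\le Cq\,m^{1-\min\{s,4\}/2}\le C(\rho_2+\rho_3).\tag{3.7}$$
Taylor's formula gives
$$\sup|H-G|\le Cm^{1-\min\{s,4\}/2}.\tag{3.8}$$

**Lemma 3.1.** *Under (2.1) and (2.2), $\sup|F-H|\le C(\rho_0+\rho_1+\rho_2)$.*

**Lemma 3.2.** *Under (2.1), $\mathbf E\min\{1,\sup|\tilde H-H|\}\le C\rho$.*

*Proof of Theorem 2.2 and Remark 2.2.* The theorem follows from the lemmas and (3.7). Under the assumptions of the remark, Theorem 2.1 and (3.18) of [3] give $\sup|F-G|=o(\tau^{-1})$ and $\zeta\asymp1$. Apply (3.8) and Lemma 3.2, noting that $\rho=o(\tau^{-1})$ when $s>3$ and $\delta\to0$. ∎

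*Proof of Theorem 2.1.* We construct one statistic and two populations $\mathcal X^\pm$. Each unit carries a value $(z,w,\chi)$, whose coordinates are zero unless specified. Units with equal values may be told apart by randomly assigned labels, which carry no information. There are three disjoint blocks.

- Block 1 has $\lfloor N/4\rfloor$ units, with $z$ equally spaced from $-1$ to $1$.
- Block 2 has $4k_2$ units, where $k_2=\lceil N\mu^{-s}/16\rceil$. Half of them have $w=1$ and half have $w=-1$.
- Block 3 has $2k$ units. In $\mathcal X^\pm$, $k\pm d$ of them have $\chi=1$ and the rest have $\chi=-1$.

With $T_w=\sum_{i\le n}w(X_i)$, and similarly for $z$ and $\chi$, put
$$T=-T_z+\gamma T_\chi T_w^j .$$
We use four choices of parameters. Here $\theta\ge1$ is a constant to be chosen, $c_1$ is a small constant, and $m$ is large in terms of $\theta$. We put $\delta'=\min\{\delta,\theta^{-2}\}$ in Case IV and $\delta'=0$ otherwise.

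| Case | $k$ | $d$ | $z$ on block 3 | $\gamma$ | $j$ |
|---|---|---|---|---|---|
| I | $\lceil N/m\rceil$ | $1$ | $m^{1/s}\chi$ | $0$ | $1$ |
| II | $\lfloor N/8\rfloor$ | $\lceil\theta\sqrt m\rceil$ | $0$ | $\mu^{s/t}/m$ | $1$ |
| III | $\lceil N/m\rceil$ | $1$ | $m^{1/s}$ | $m^{1/t-1}$ | $1$ |
| IV | $\lfloor N/8\rfloor$ | $\lceil\theta\sqrt m\rceil$ | $0$ | $c_1\sqrt{\delta'}m^{-3/2}$ | $2$ |

In Cases I, III and IV, take $\mu=1$ and $z=w$ on block 2. In Case II, take $\mu=\Lambda$ if $2-s+s/t>0$, and $\mu=1$ otherwise. In that case $z$ equals $\mu$ and $-\mu$ on the two halves of $\{w=1\}$, and $z=0$ on $\{w=-1\}$.

*Step 1: the laws of the data overlap.* We may assume that exactly $\lceil m/2\rceil$ units are unobserved. Let $J$ of them lie in block 3. The joint law of $J$ and the observed values outside block 3 is the same for both populations. The only further information is the observed number of units with $\chi=1$.

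In Cases I and III, the hypergeometric formula gives $\mathbf P\{J=2\}\ge c$. Given $J=2$, both missing units have the majority sign with probability at least $1/4$. Either population then shows $k-1$ units of each sign.

In Cases II and IV, $m/16\le J\le m/4$ with probability at least $1/2$. Given such $J$, the two laws of the observed number are hypergeometric, with variances of order $m$ and means at most $2d$ apart. By Stirling's formula, both give mass at least $c_\theta m^{-1/2}$ to each integer within $\sqrt m$ of either mean.

So the total variation distance is at most $1-c_\theta$ in every case. Let $\mathcal R$ be the supremum in the theorem. Once membership in $\mathcal K(\delta')$ is checked, the triangle inequality and Lemma 3.1 give
$$\mathcal R\ge c_\theta\Big(|H^+(0)-H^-(0)|-C\big(\rho_0^++\rho_0^-+\rho_2+\sqrt{\delta'/m}\big)\Big),\tag{3.9}$$
where $C$ does not depend on $\theta$. Note that
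$$H(0)=\tfrac12+pq(p-q)\sum_y\psi_0(a(y)/\zeta)+\Phi'(0)\frac{\kappa}{2\tau},\tag{3.10}$$
where $\psi_0$ is odd and $\psi_0'(v)=\Phi'(0)-\Phi'(v)\asymp\min\{v^2,1\}$.

*Step 2: the kernels.* Bars denote population means. Put $S_w=\sum_{y\in M}(w(y)-\bar w)$, and similarly for $z,\chi$. Up to an additive constant,
$$f=S_z+\gamma(\nu-S_\chi)(-S_w)^j,\qquad \nu=n\bar\chi=\pm2dp.$$
For $j=1$, put $\chi'=\chi-N\bar\chi/(N-2)$. Using $w\chi=0$ and $\bar w=0$, we find
$$a=z-\bar z-\Delta w,\qquad \Delta=\gamma\bar\chi\Big(n+\frac{N-2m}{N-2}\Big),$$
$$b(y,y')=\gamma\big(\chi'(y)w(y')+\chi'(y')w(y)\big).$$
Thus $\Delta^-=-\Delta^+$, $|\Delta|\asymp\gamma d$, $\delta_3=0$, and
$$\kappa=\frac{2\gamma\tau^2}{\sigma_1^3(N-1)}\big(N\,\mathbf E(\chi a)\,\mathbf E(wa)-\mathbf E(\chi'wa^2)\big).\tag{3.11}$$
In Case II, $|\Delta|\asymp\theta\mu^{s/t}m^{-1/2}=o(\mu)$, because $2-s+s/t>0$ implies $s/t<2$. In Case III, $|\Delta|\le Cm^{-1/2}$.

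For $j=2$, write $D_iw=w(Y_i)-w(Y_i')$, and similarly for $\chi$. Then $D_1D_2D_3f=O(\gamma)$, and
$$|D_1(f-S_z)|\le C\gamma(|\nu|+|S_\chi|+|S_w|+1)(|S_w|+1),$$
$$D_1D_2f=2\gamma(\nu-S_\chi)D_1wD_2w-2\gamma S_w(D_1\chi D_2w+D_2\chi D_1w)+O(\gamma).$$
Given the exchanged units, $S_w$ and $S_\chi$ have means $O(1)$ and second moments $O(m)$. Since $\theta\sqrt{\delta'}\le1$, (3.3) gives, uniformly over units,
$$a=z+O(m^{-1/2}),\qquad b(y,y')=2\gamma\nu w(y)w(y')+O(\gamma).\tag{3.12}$$

In all four cases, therefore, $\sigma_1\asymp1$ and $\|a\|_s+m\|b\|_t$ is bounded, with absolute constants. Also $\delta_3\le\delta'\zeta^2$ if $c_1$ is small. On block 1, $a-z$ is constant. The characteristic function of that block has modulus at most $1-c\min\{u^2,1\}$ for $|u|\le cN$, by the geometric sum formula. This gives (2.2). Both populations thus belong to $\mathcal K(\delta')$.

*Step 3: separation.* In Case I, $\bar z=\pm2m^{1/s}/N$ and
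$$\sum_y\psi_0(a(y)/\zeta)=\pm2\psi_0(m^{1/s}/\zeta)+O(m^{1/s-3/2}).$$
Hence $|H^+(0)-H^-(0)|\ge c\rho_3$. Moreover, $\rho_0\le Cq(m^{-1}+m^{4/s-2})\le C\rho_2+o(\rho_3)$. By (3.9), there is $C_1$ such that $\mathcal R\ge c\rho_3$ whenever $\rho_3\ge C_1\rho_2$.

In Case II, $\zeta$ is the same for both populations and $\mathbf E(\chi a)=0$. So (3.11) gives $\kappa/\tau=O(\theta\mu^{s/t}N^{-2})=o(1/m)$. The sum in (3.10) is
$$k_2\Big(\psi_0\Big(\frac{\mu-\Delta}\zeta\Big)-\psi_0\Big(\frac{\mu+\Delta}\zeta\Big)+2\psi_0\Big(\frac\Delta\zeta\Big)\Big).$$
It is odd in $\Delta$. Its modulus is at least $ck_2|\Delta|\mu^2\zeta^{-3}$, since $\Delta=o(\mu)$ and $\mu\le C\zeta$. Hence $|H^+(0)-H^-(0)|\ge c\theta\rho_2$. If $\rho_3<C_1\rho_2$, then (3.7) and (3.9), with $\theta$ large, give $\mathcal R\ge c\rho_2$. Cases I and II together prove
$$\mathcal R\ge c(\rho_2+\rho_3).\tag{3.13}$$

In Case III, the two kernels $a$ differ by $O(m^{-1/2})$, so the middle terms of (3.10) differ by $O(1/m)$. We have $\mathbf E(\chi a)=\pm(2+o(1))m^{1/s}/N$, $\mathbf E(wa)\asymp1$ and $\mathbf E(\chi'wa^2)=O(1/N)$. By (3.11), $|\kappa^+-\kappa^-|/\tau\ge c\rho_4$. Now (3.7), (3.9) and (3.13) give $\rho_4\le C\mathcal R$.

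In Case IV, (3.12) and the symmetry of $z$ show that the middle term of (3.10) is $O(1/m)$. They also give $|\kappa^+-\kappa^-|/\tau\ge c\theta\sqrt{\delta'/m}$. For $\theta$ large, (3.7), (3.9) and (3.13) yield $\sqrt{\delta'/m}\le C\mathcal R$. Since $\delta'\ge\theta^{-2}\delta$, the theorem follows. ∎

*Proof of Remark 2.1.* Use a population of Case II with $\gamma=0$ and $\mu=c_2\Lambda$, where $c_2$ is small. We have $\psi_1(v)+\psi_1(-v)=\Phi'(1)v^4/6+O(v^6)$. Hence $H(1)-\Phi(1)\ge c\Lambda^{4-s}/m$. Both $\rho_0$ and $\rho_2$ are of smaller order, because $q\to0$ and $s/t<2$. Apply Lemma 3.1 and note that $\Phi'''(1)=0$. ∎

*Proof of Theorem 2.3.* By Lemma 3.1, (3.7) and (3.8), $\sup|F-G|=o(\tau^{-1})$. Lemma 2.3 of [3] states that $\hat\kappa-\kappa=o_P(1)$ if $\sigma_T\asymp1$, $\tau\to\infty$, $\delta_3\to0$, and the moment bounds in (2.1) hold. So (2.3) is equivalent to $\hat\alpha-\alpha=o_P(1)$.

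Let $M_0$ be the complement of $\{X_1,\dots,X_{n+1}\}$. In this proof, averages run over these $n+1$ units. The values $-V_k$ are the centred values of
$$a(y)+B(y)+R(M_0\cup\{y\}),\qquad y=X_k.$$
By (3.2), the centred last term has expected $|\cdot|_2$-norm at most $\sqrt\delta/m$. Use $|h|_3\le N^{(1/r-1/3)_+}|h|_r$ together with (3.4) and (3.6). We obtain
$$\mathbf E|\tau V-\xi|_3\le Cm^{-1/2}\big(N^{(1/t-1/3)_+}+\sqrt\delta N^{1/6}\big).$$
Under (2.4), this tends to zero. By (3.6), $\langle\xi^2\rangle-1$ and $\langle\xi^3\rangle-\alpha$ are $o_P(1)$. This proves sufficiency.

If (2.4) fails, then along a subsequence either (i) $m=O(N^{2/t-2/3})$ or (ii) $m=O(\delta N^{1/3})$. Take a population with four disjoint blocks, all unspecified coordinates being zero:

- block 1 as above;
- three special units with $w=2,-1,-1$;
- two blocks of $2\lfloor N/8\rfloor$ units, carrying balanced signs $\chi_1$ and $\chi_2$, respectively.

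For a fixed $0<\lambda\le1$, put
$$f=S_z+\lambda N^{1/3}S_wP,$$
where $P=S_{\chi_1}/\sqrt m$ in case (i) and $P=S_{\chi_1}S_{\chi_2}/m$ in case (ii).

The supports are disjoint and all population sums vanish. So $S_wP$ is a single Hoeffding component, of order two or three. Thus $a=z$, $\sigma_1\asymp1$, $\alpha=0$, and (2.2) holds. In case (i), $\delta_3=0$ and $m\|b\|_t\le C\lambda\sqrt mN^{1/3-1/t}$. In case (ii), $b=0$ and $\delta_3/\zeta^2\le C\lambda^2mN^{-1/3}$. For small $\lambda$, the pair therefore belongs to $\mathcal K(\delta)$. In both cases, (3.1) gives $\delta_2\le C\zeta^2N^{-1/3}$.

Since $m=O(N^{1/3})$, with probability tending to one $M_0$ contains no special unit. On this event,
$$-V=z-\langle z\rangle+\lambda N^{1/3}P(M_0)w .$$
Hence $\langle V^2\rangle=\sigma_1^2+o_P(1)$ and
$$\hat\alpha=-6\lambda^3\sigma_1^{-3}P^3(M_0)+o_P(1).$$
As $m^2=o(N)$, the units of $M_0$ can be coupled to independent draws. So $P(M_0)$ converges in law to a nondegenerate normal variable, or to a product of two independent ones. Thus $\hat\alpha$ does not tend to $\alpha=0$. ∎

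### 3.3. Proof of Lemma 3.2

Put $t'=t/(t-1)$ and $a^*=\min\{|a|,a^2\}$. Since $|\xi|\le KN^{1/s}$, we have $a^*\le\tau^{-2}|\xi|\min\{|\xi|,K\Lambda\}$. Therefore
$$\|a^*\|_{t'}\le Cm^{-1}\Lambda^{(2-s/t')_+}=C\rho_2.\tag{3.14}$$

Now let $M_0$ be the set of $m-2$ unobserved units. The arrays $\tilde a,\tilde b$ are the Hoeffding kernels of the function $\{y,y'\}\mapsto f(M_0\cup\{y,y'\})$ on the observed population. They are linear in $f$.

- The part $L$ contributes $a-\langle a\rangle$ to $\tilde a$ and nothing to $\tilde b$.
- The part $Q$ contributes $(1-1/n)(B-\langle B\rangle)$ to $\tilde a$. To $\tilde b$ it contributes $b(y,y')+\langle B\rangle/(n+1)+(B(y)+B(y')-2\langle B\rangle)/n$.
- The contributions of $R$ are bounded in mean square by $\mathbf E(D_1R)^2$ and $\mathbf E(D_1D_2R)^2$. This follows from (3.3), applied to the observed population, and Jensen's inequality.

By (3.2), (3.4) and (3.6), we can thus write $\tilde a-a=d=d_1+d_2$, where
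$$\mathbf E|d_1|_t^2\le Cm^{-2},\qquad \mathbf E|d_2|_2^2\le C\delta m^{-2},\qquad \mathbf E|\tilde b-b|_2^2\le Cm^{-3}(\delta+m^{-1}).$$

We have $|\tilde\zeta-1|\le\tau|d|_2+|\langle\xi^2\rangle-1|$. Apply (3.6) with $r=\min\{s/2,2\}$, and then (3.7). This gives
$$\tau^{-1}\mathbf E|\tilde\zeta-1|\le C\rho,\qquad \mathbf P\{|\tilde\zeta-1|>1/2\}\le C(m^{-1}+mN^{-r})\le C\rho .$$
We may therefore restrict attention to the event $|\tilde\zeta-1|\le1/2$.

We treat the middle term of (1.2) in three steps. First, $|\psi_x'(v)|\le C\min\{|v|,v^2\}$. So replacing $\tilde a$ by $a$ changes the term by at most
$$Cm\langle|d|a^*+d^2\rangle\le Cm\big(|d_1|_t\|a^*\|_{t'}+|d_2|_2\|a\|_2+|d|_2^2\big).$$
The mean of this bound is at most $C(\rho_1+\rho_2)$.

Second, put $e_3(v)=e^{iv}-1-iv+v^2/2$. The Fourier–Stieltjes transform of $x\mapsto\psi_x(v)$ is $e^{-u^2/2}e_3(uv)$. Hence, for all $x$ and $z\in[1/2,3/2]$,
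$$\tau^2|\langle\psi_x(a/z)\rangle-\mathbf E\psi_x(a/z)|\le Cm\int e^{-u^2/8}|\langle e_3(ua)\rangle-\mathbf Ee_3(ua)|\frac{du}{|u|}.$$
By (3.6) with $r=\min\{s/3,2\}$, the right side has mean at most $C(\rho_3+1/m)$.

Third, changing $z$ from $\tilde\zeta$ to $1$ in $\tau^2\mathbf E\psi_x(a/z)$ costs at most $C|\tilde\zeta-1|/\tau$.

For the last term of (1.2), put $h(y,y')=b(y,y')a(y)a(y')$. By the Cauchy–Schwarz inequality,
$$\frac{|\tilde\kappa-\kappa|}\tau\le C\Big(m|\tilde b-b|_2+|d|_2+m^2|\langle h\rangle-\mathbf Eh|+\frac{|\tilde\zeta-1|}\tau\Big).$$
For $1/r=\max\{1/s+1/t,1/2\}$, Hölder's inequality gives $\|h\|_r\le Cm^{-5/2}$. By (3.6), the third term has mean at most $C(\rho_4+1/m)$. The other terms were bounded above. ∎

## 4. PROOF OF LEMMA 3.1

We use the Erdős–Rényi representation [7], blocks whose size depends on the frequency, as in [15], and data-dependent smoothing, an idea from [1]. The proof of (4.10) adapts the concentration argument of Stein's method; see [6]. Put $r=\min\{t,3\}$ and $\eta=(r-2)/8$.

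### 4.1. The leading terms

Write $v_y=ua(y)+\theta/\tau$ and $J(u,\theta)=pq(p-q)\sum_ye_3(v_y)$. The Fourier–Stieltjes transform of $H$ is
$$H^\wedge(u)=e^{-u^2/2}\big(1+J(u,0)+(iu)^3\kappa/(2\tau)\big).$$
We show that, for $|u|\le m^\eta$,
$$|\mathbf Ee^{iuL}-e^{-u^2/2}(1+J(u,0))|\le C(\rho_0+m^{-1})|u|e^{-cu^2},\tag{4.1}$$
$$|\mathbf EQe^{iuL}-e^{-u^2/2}(iu)^2\kappa/(2\tau)|\le C\rho_2e^{-cu^2}.\tag{4.2}$$

Represent $M$ by independent Bernoulli$(q)$ indicators conditioned to have sum $m$. Then $\mathbf Ee^{iuL}=I(u)/I(0)$, where
$$I(u)=(2\pi)^{-1/2}\int_{-\pi\tau}^{\pi\tau}\Pi\,d\theta,\qquad \Pi=\prod_y\beta(v_y),\qquad \beta(v)=e^{-iqv}(p+qe^{iv}).$$
We have $|\beta(v)|\le e^{-pq(1-\cos v)}$ and $|\beta'(v)|\le pq|v|$. The sum $pq\sum_y(1-\cos v_y)$ is at least $u^2/K$, by (2.2). It is also at least $2\theta^2/\pi^2-u^2/2$, since $|\mathbf Ee^{iua}-1|\le u^2/(2\tau^2)$. Therefore
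$$|\Pi|+|\partial_u\Pi|\le Ce^{-c(u^2+\theta^2)}.\tag{4.3}$$
The bound on $\Pi$ persists if four factors are omitted.

Since $q\le1/3$, the function
$$\omega(v)=\log\beta(v)+pqv^2/2-pq(p-q)e_3(v)$$
is smooth on $\mathbb R$. It vanishes at zero together with its first three derivatives. Its third and fourth derivatives are $O(q^2)$, uniformly in $v$. With $\Omega=\sum_y\omega(v_y)$, we have $\Pi=\exp\{-(u^2+\theta^2)/2+J+\Omega\}$. For $z=1+|u|+|\theta|$,
$$|J|+|\partial_uJ|+|\Omega|+|\partial_u\Omega|\le Cz^3/\tau,\qquad |\Omega|+|\partial_u\Omega|\le Cz^4(\rho_0+m^{-1}).$$

For $|\theta|\le m^\eta$, replace $e^{J+\Omega}$ by $1+J$. For larger $|\theta|$, use (4.3). If $Z$ is standard normal, then
$$\mathbf Ee_3(v+Z/\tau)=e_3(v)+(e^{iv}-1)(e^{-1/(2\tau^2)}-1)+O(\tau^{-4}),$$
where the last term does not depend on $v$. Summing over $y$ and using $\sum_ya(y)=0$, we obtain
$$I(u)=e^{-u^2/2}(1+J(u,0))+\mathcal E(u),\qquad |\mathcal E|+|\mathcal E'|\le C(\rho_0+m^{-1})e^{-cu^2}.$$
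Division by $I(0)=1+\mathcal E(0)$ proves (4.1).

Next put $l_i=(a(Y_i)-a(Y_i'))/2$ and $b=b(Y_1,Y_2)$. Polarizing (3.1), and applying (3.3) to $e^{iuL}$, gives
$$\mathbf EQe^{iuL}=\frac{[m]_2[n]_2}{2[N-1]_2}\,\mathbf E\,b\,e^{iuL}(1-e^{-2iul_1})(1-e^{-2iul_2}).$$
The coefficient is $\frac12\tau^4(1+O(1/m))$.

Let $\Xi=(Y_1,Y_2,Y_1',Y_2')$ and $A=\min\{1,\tau^{-1}+\sum_{y\in\Xi}|a(y)|\}$. Conditioning on $\Xi$ replaces four factors $\beta(v_y)$, in both $I(u)$ and $I(0)$, by $e^{ipv_y}$ or $e^{-iqv_y}$. All these factors are $1+O(\min\{1,|v_y|\})$. Hence
$$\mathbf E(e^{iuL}|\Xi)=e^{-u^2/2}+O(Ae^{-cu^2}).$$
Furthermore,
$$(1-e^{-2iul_1})(1-e^{-2iul_2})=-4u^2l_1l_2\big(1+O((1+|u|)A)\big),$$
and $4\mathbf Ebl_1l_2=\kappa\tau^{-5}(N-1)/(N-3)$. So the left side of (4.2) is at most $Ce^{-cu^2}(m^{-1}+m^2\mathbf E|bl_1l_2|A)$. The law of $\Xi$ is bounded by a constant times the product law. By Hölder's inequality,
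$$\mathbf E|bl_1l_2|A\le C\|b\|_t\big(m^{-3/2}+m^{-1/2}\|a^*\|_{t'}\big).$$
Now (3.14) proves (4.2).

### 4.2. Random exchanges

Let $\ell\le m$, and let $\varepsilon_1,\dots,\varepsilon_\ell$ be independent symmetric signs. Exchange $Y_i$ and $Y_i'$ when $\varepsilon_i=-1$. This preserves the law of the ordering. Let $\mathbf E_\varepsilon$ denote expectation over the signs alone.

Every statistic $Z$ becomes a multilinear polynomial in $\varepsilon$. Denote its part of degree $j$ by $Z_{(j)}$. Parseval's identity gives $\|Z_{(\ge j)}\|_2\le\ell^{j/2}\|D_1\cdots D_jZ\|_2$. We also use Bonami's inequality $\mathbf E_\varepsilon P^4\le9^k(\mathbf E_\varepsilon P^2)^2$ for real polynomials of degree $k$; see [11], Chapter 9. These facts, Minkowski's inequality and (3.2) give
$$\|Q_{(2)}\|_r\le C\ell m^{-3/2},\qquad\|R_{(2)}\|_2\le\sqrt\delta\,\ell m^{-3/2},\qquad\|U_{(\ge3)}\|_2\le\sqrt\delta\,\ell^{3/2}m^{-2}.\tag{4.4}$$

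We have $L_{(1)}=\sum l_i\varepsilon_i$. Write $U_{(1)}=\sum w_i\varepsilon_i$, and put
$$\Theta=1+m\Big(\ell^{-1}\sum w_i^2\Big)^{1/2}.$$
By (3.2) and (3.4), for each fixed $c>0$,
$$\|\Theta\|_2\le C,\qquad\mathbf P\{\Theta>c\sqrt m\}\le C(m^{-t/2}+\delta/m).\tag{4.5}$$

Let $0<|u|\le\tau^2$ and $\lambda=\min\{u^2/m,1\}$. By (2.2),
$$\mathbf E\sin^2(ul_1)=\frac N{2(N-1)}(1-|\mathbf Ee^{iua}|^2)\ge c\lambda .$$
Also $\|\sin^2(ul_1)\|_{3/2}\le C\lambda$. Hölder's inequality then gives $\mathbf P\{\sin^2(ul_1)\ge c\lambda\}\ge c$. A transposition changes the number of such pairs by at most two. By Azuma's inequality for the martingale used in (3.5), there is $0<c_0\le1/2$ such that
$$\mathcal A=\Big\{\sum_{i\le\ell}\sin^2(ul_i)\ge4c_0^2\ell\lambda\Big\}$$
has probability at least $1-e^{-c\ell}$. Put
$$\mathcal B=\big\{\Theta\le c_0\min\{\sqrt m,m/|u|\}\big\}.$$

On $\mathcal A\cap\mathcal B$, every polynomial $P$ of degree at most four satisfies
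$$\big|\mathbf E_\varepsilon Pe^{iu(L+\theta U_{(\le1)})}\big|\le4(\mathbf E_\varepsilon|P|^2)^{1/2}e^{-c\ell\lambda},\qquad0\le\theta\le1.\tag{4.6}$$
To see this, put $s_i=\sin^2(u(l_i+\theta w_i))$. Then $s_i\ge\frac12\sin^2(ul_i)-u^2w_i^2$, so $\sum s_i\ge c_0^2\ell\lambda$. The coefficient of $\prod_{i\in S}\varepsilon_i$ in the exponential has squared modulus $\prod_{i\in S}s_i\prod_{i\notin S}(1-s_i)$. The sum over $|S|\le4$ is at most $16\prod(1-s_i/2)$. The Cauchy–Schwarz inequality gives (4.6).

Now drop $U_{(\ge3)}$ from $e^{iuf}$, and expand $e^{iuU_{(2)}}$ through the quadratic term. The remainder is at most $C(|uQ_{(2)}|^r+u^2R_{(2)}^2)$. By (4.4) and (4.6),
$$\mathbf E\,\mathbb I_{\mathcal B}|\mathbf E_\varepsilon e^{iuf}|\le C\Big((1+u^2)e^{-c\ell\lambda}+\Big(\frac{|u|\ell}{m^{3/2}}\Big)^r+\frac{\delta u^2\ell^2}{m^3}+\frac{\sqrt\delta|u|\ell^{3/2}}{m^2}\Big).\tag{4.7}$$

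### 4.3. Frequencies up to $2\sqrt m$

Take $\ell=\lceil m(1+|u|)^{-3/2}\rceil$. For $m^\eta\le|u|\le2\sqrt m$, (4.5) and (4.7) give
$$|\mathbf Ee^{iuf}|\le C\big(u^2e^{-c\sqrt{|u|}}+m^{-r/2}+\delta/m+\rho_1|u|^{-5/4}\big).$$
The integral of this bound against $du/|u|$ over that range is at most $C(\rho_1+1/m)$.

For $|u|\le m^\eta$, consider $Z=e^{iuL}(e^{iuU}-1-iuQ)$. Always $|Z|\le|u|(|U|+|Q|)$. By (4.5) and the Cauchy–Schwarz inequality, the complement of $\mathcal A\cap\mathcal B$ contributes at most
$$C|u|(m^{-1/2-t/4}+\sqrt\delta/m)$$
to $|\mathbf EZ|$.

On $\mathcal A\cap\mathcal B$, write $U'=U_{(\le1)}$ and use
$$e^{iuU}-1-iuQ=iuR_{(\le2)}-u^2\int_0^1e^{iu\theta U'}\big((1-\theta)U'^2+U'U_{(2)}\big)d\theta+O\big(u^2U_{(2)}^2+|uU_{(\ge3)}|\big).$$
By Bonami's inequality, the polynomial under the integral has conditional $L^2$-norm at most $C\mathbf E_\varepsilon U^2$. By (4.4) and (4.6), this event contributes at most
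$$C\Big(\frac{u^2}{m(1+|u|)^3}+\frac{\rho_1|u|}{(1+|u|)^{9/4}}\Big).$$

Since $\eta\le(t-2)/4$, both contributions have integral at most $C(\rho_1+1/m)$ against $du/|u|$ over $|u|\le m^\eta$.

Let $k$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $k_h(x)=hk(hx)$ and $F_0(x)=\mathbf P\{f\le x\}$. The bounds above, (4.1), (4.2), the Gaussian tail of $H^\wedge$, and Fourier inversion yield
$$\sup|F_0*k_{\sqrt m}-H|\le C(\rho_0+\rho_1+\rho_2).\tag{4.8}$$

### 4.4. Removal of the smoothing

It remains to prove
$$\sup|F_0-F_0*k_{\sqrt m}|\le C(\rho_1+1/m).\tag{4.9}$$
Indeed, $F(x)=F_0(\sigma_Tx)$ and $\sigma_T=1+O(1/m)$. Also $|xH'(x)|\le C$, because $|x\,\partial_x\psi_x(v)|\le Cv^2$. So (4.8) and (4.9) imply the lemma.

Fix $\ell=\lceil m^\eta\rceil$. The variable $\Theta$ is unchanged by the first $\ell$ exchanges. We first show that
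$$\sup_x\mathbf E\,\Theta\,\mathbb I\{|f-x|\le m^{-1/2}\}\le Cm^{-1/2}.\tag{4.10}$$

Write $D=D_m$. Let $\mathcal F$ be generated by the first $\ell$ pairs and the set $M$. Let $f^\circ$ be the point of $[-2m^{-1/2},2m^{-1/2}]$ nearest to $f-x$. The variable $\mathbf E(DL|\mathcal F)$ is a difference of two sample means of $a$, each over at least $m/2$ units. Its $L^2$-norm is therefore at most $C/m$. By exchangeability,
$$|\mathbf E\,DL\,D(\Theta f^\circ)|=2|\mathbf E\,\Theta f^\circ DL|\le Cm^{-3/2}.$$
Moreover,
$$\|DL\|_2\le Cm^{-1/2},\qquad \|DU\|_2\le C/m,\qquad \|D\Theta\|_2\le m\|D_1D_2U\|_2\le Cm^{-1/2}.$$
The product rule for differences now gives $\mathbf E\,\Theta\,Df\,Df^\circ\le Cm^{-3/2}$.

The product $Df\,Df^\circ$ is nonnegative. When $|f-x|\le m^{-1/2}$, it is at least $\min\{(Df)^2,1/m\}$. With $\Gamma=\mathbf E(\min\{m(Df)^2,1\}|\mathcal F)$, we obtain
$$\mathbf E\,\Theta\,\Gamma\,\mathbb I\{|f-x|\le m^{-1/2}\}\le Cm^{-1/2}.$$

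Define $\Gamma_0$ in the same way, with $L$ in place of $f$. Then $\Gamma\ge\Gamma_0/2-m\mathbf E((DU)^2|\mathcal F)$, and $\mathbf E\Gamma_0\ge\mathbf E\sin^2(\sqrt m\,l_1)\ge c$. The variable $\Gamma_0$ depends on at most $2m$ entries, and a transposition changes it by $O(1/m)$. By (3.5), its variance is $O(1/m)$. Hence $\mathbf P\{\Gamma<c\}\le C/m$ for a small $c$, and $\mathbf E\,\Theta\,\mathbb I\{\Gamma<c\}\le Cm^{-1/2}$. This proves (4.10).

Put $h=c_0m/(2\Theta)$. By (4.5), the event $h<\sqrt m$ contributes $O(1/m)$ to (4.9). Assume that $h\ge\sqrt m$, and let $\iota=\mathbb I_{[0,\infty)}$.

Let $j$ be a large multiple of the convolution of $(1+x^2)^{-1}$ with the Fejér kernel. Then $j(x)\asymp(1+x^2)^{-1}$, its Fourier transform vanishes outside $[-1,1]$, and
$$|\iota-\iota*k_h|(x)\le j(hx).$$
Consider the two functions
$$\iota*(k_h-k_{\sqrt m}),\qquad j(h\,\cdot)-j(h\,\cdot)*k_{\sqrt m}.$$
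Their Fourier transforms are bounded by $C/|u|$ and supported in $\sqrt m\le|u|\le2h$. In addition,
$$|j(h\,\cdot)*k_{\sqrt m}|(x)\le C\sqrt m\,h^{-1}(1+mx^2)^{-1}.$$
Therefore
$$\big|\mathbf E_\varepsilon(\iota-\iota*k_{\sqrt m})(x-f)\big|\le C\int_{\sqrt m\le|u|\le2h}|\mathbf E_\varepsilon e^{iuf}|\frac{du}{|u|}+\frac{C\Theta}{\sqrt m}\,\mathbf E_\varepsilon\frac1{1+m(f-x)^2}.$$

Summing (4.10) over intervals shows that the last term has mean at most $C/m$. In the range of integration, $\mathcal B$ holds, $\lambda=1$, and $|u|\le m/2\le\tau^2$. By (4.7), the integral has mean at most
$$C\big(m^2e^{-c\ell}+(\ell/\sqrt m)^r+\delta\ell^2/m+\sqrt\delta\,\ell^{3/2}/m\big)\le C(\rho_1+1/m),$$
because $\eta\le1/8$ and $r(1/2-\eta)\ge1$. This proves (4.9) and the lemma. ∎
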